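# Stochastic Gradient Descent with One-Way Heads: How Many Workers Does It Take to Reorder a Table?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a table of $N$ observations, stored in an arbitrary order and read by $k$ workers whose heads only move forward. We ask how well these workers can reorder the table for stochastic gradient descent (SGD). An order is measured by its largest partial sum on zero-sum vectors of norm at most 1. In Euclidean space, we give a random order, independent of the data, for which this quantity is $O(N/k^{3/2}+\sqrt N)$ in expectation. The first term is unavoidable in dimension at least $4k$.

For smooth losses with bounded variance, high dimension, $k\le N^{1/3}$ and batches of size at most $k$, we then determine the optimal rate of SGD with a constant learning rate at most the inverse smoothness constant. After a large number $E$ of epochs, the worst-case average squared gradient norm is of order $1/(kE^{2/3})$. Thus order $N^{1/3}$ heads are necessary and sufficient to match random reshuffling.

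Finally, we strengthen the Steinitz lemma. For any norm on $\mathbb R^d$, a data-dependent order using $O(d\log 2d)$ heads keeps all partial sums $O(d\log 2d)$, whatever $N$ is. With $d$ heads they can grow linearly in $N$.

## 1 Introduction

Benomar [1] studies parallel SGD on a table that does not fit in memory. Each of $k$ workers has a head that starts at the first observation and can only advance. The workers receive requests telling them how many observations to skip and how many to take. Every worker therefore loads the whole table in order to use a fraction $1/k$ of it. In [1] this is purely a cost: the observations are i.i.d., the heads travel side by side, and the table is processed in its stored order.

A stored table is often sorted, for instance by date or by product, and this order can be very bad for SGD. The usual remedy is to shuffle, which requires random access or rewriting the table. However, $k$ heads that are allowed to drift apart already reorder the table, and each still reads it only once. How good an order can they produce?

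In high dimension, we show that the largest partial sum can be reduced by a factor of order $k^{3/2}$, for $k$ up to $N^{1/3}$, and in the worst case by no more (Theorems 4 and 8). The order that achieves this depends only on a seed, so it is reproducible in the sense of [1]. We derive matching upper and lower bounds for SGD with smooth losses and a constant learning rate (Theorems 5 and 10). In particular, $N^{1/3}$ heads reach the rate of random reshuffling, although a uniformly random permutation needs about $2\sqrt N$ heads to be executed.

The situation changes when there are more heads than dimensions. In $\mathbb R^d$, the least number of heads that can always keep the partial sums bounded independently of $N$ lies between $d+1$ and $O(d\log 2d)$ (Theorems 8 and 12). The upper bound uses orders that depend on the data, and its proof relies on monotone expanders.

## 2 Related Work

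The algorithms of [1] adapt PR-SGD [2], and their analysis assumes independent observations. For a fixed table with smooth losses, the known bounds on the squared gradient norm after many epochs are $O(E^{-2/3})$ for the stored order and $O(N^{-1/3}E^{-2/3})$ for random reshuffling [3]. GraB [4] and its distributed version [5] reach $(NE)^{-2/3}$, up to a factor depending on the dimension, by choosing orders with small partial sums. Balancing the gradients at the optimum is studied in [6].

Lower bounds valid for all permutations appear in [7, 8]. We borrow from them and from [9] the use of a quadratic with two curvatures. None of these works restricts how the table can be accessed.

CorgiPile [10] does address storage, by combining random access to blocks with a buffer. The idea closest to our Section 4 is synchronized shuffling [11], where machines follow equally spaced cyclic shifts of one permutation. That permutation is uniformly random, whereas ours is chosen by an adversary. We compensate with a random speed. Averaging over a random frequency is a familiar device in randomized lattice rules.

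The Steinitz lemma states that zero-sum vectors in a unit ball of $\mathbb R^d$ can be ordered with partial sums of norm at most $d$ [12]. In the Euclidean case, the optimal order $\sqrt d$ was obtained recently [13]. A colorful version permutes several sequences simultaneously [14]. These results leave the permutations unrestricted, and we know of no earlier bound for permutations made of few increasing subsequences. Our proof combines sampling by Lewis weights [15, 16], the expanders of Bourgain and Yehudayoff [17], and the rounding method of Bárány and Grinberg [18].

## 3 Formal Problem

### 3.1 Setting

**The optimization problem** Observation $n$ defines a differentiable loss $f_n:\mathbb R^d\to\mathbb R$, and we minimize $F=\frac1N\sum_n f_n$. Nothing is assumed about the order of the table. For the results on SGD we suppose that, for all $n,\theta,\theta'$,

$$\|\nabla f_n(\theta)-\nabla f_n(\theta')\|\le L\|\theta-\theta'\|,\tag{A1}$$

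$$\frac1N\sum_{n=1}^N\|\nabla f_n(\theta)-\nabla F(\theta)\|^2\le\sigma^2.\tag{A2}$$

Unlike in [1], smoothness is required of each loss. Norms are Euclidean except in Section 6. The letters $c,C$ denote positive absolute constants, and $\bar k:=\min\{k,N^{1/3}\}$.

**The workers** During an epoch, each head crosses the table at most once, and each observation is taken by exactly one head.

**Definition 1.** *A permutation $\pi$ of $\{1,\dots,N\}$ is a $k$-head order if the sequence $\pi(1),\dots,\pi(N)$ can be partitioned into at most $k$ increasing subsequences.*

These are exactly the orders that Skip-Take requests can produce. A worker that has taken $n$ and must next take $n'$ receives the request $(n'-n-1,1)$.

**The descent** Fix a batch size $b\le k$ dividing $N$, and let $T=N/b$. An epoch with order $\pi$ performs

$$\theta_t=\theta_{t-1}-\lambda\nabla F_t(\theta_{t-1}),\qquad F_t=\frac1b\sum_{(t-1)b<i\le tb}f_{\pi(i)},\qquad t=1,\dots,T.$$

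We write $\gamma=\lambda T$, and $\theta^e$ for the parameters after $e$ epochs. PR-SGD with synchronization interval 1 corresponds to $\pi=\mathrm{id}$ and $b=k$.

### 3.2 Performance Indicator

**Definition 2** (Discrepancy)**.** *For vectors $v_1,\dots,v_N$ with sum zero, the discrepancy of $\pi$ is*

$$H(\pi)=\max_{t\le N}\Big\|\sum_{i\le t}v_{\pi(i)}\Big\|.$$

Its relation to SGD is known [3, 4]. Appendix A proves the form that we need.

**Proposition 3.** *Assume A1.*

*(a) Let $\gamma\le1/(3L)$, and let $H$ be the discrepancy of the order of epoch $e+1$ for $v_n=\nabla f_n(\theta^e)-\nabla F(\theta^e)$. Then*

$$F(\theta^{e+1})\le F(\theta^e)-\frac\gamma4\|\nabla F(\theta^e)\|^2+\frac94\,\gamma^3L^2\frac{H^2}{N^2}.$$

*(b) Let each $f_n$ be $\mu$-strongly convex, let $\theta^\star$ minimize $F$, and let $\lambda\le1/L$. If all epochs use the same order, of discrepancy $H$ for $v_n=\nabla f_n(\theta^\star)$, then*

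$$\|\theta^E-\theta^\star\|^2\le \exp(-\mu\gamma E)\|\theta^0-\theta^\star\|^2+\frac L\mu\,\gamma^2\frac{H^2}{N^2}.$$

## 4 Staggered Heads

### 4.1 The Algorithm

Letting the heads work one after the other, each on a random share, is not enough. On a table of $+1$'s followed by $-1$'s, the partial sums still reach order $N/k$. We therefore let equally spaced heads advance together. A table whose period equals their spacing would defeat this as well, so we make the spacing random. Below, $\{x\}$ is the fractional part of $x$, and all draws are independent.

> **Algorithm 1:** Staggered order
>
> 1. Set $m=\lceil k/2\rceil$ and draw $\omega$ uniformly in $(0,1)$.
> 2. For each $n$, draw $X_n$ uniformly in $(\frac{n-1}N,\frac nN)$ and $J_n$ uniformly in $\{0,\dots,m-1\}$.
> 3. Take the observations by increasing key $Y_n=\{\omega X_n+J_n/m\}$.

Assign observation $n$ to the head labeled $(J_n,\lfloor\omega X_n+J_n/m\rfloor)$. For a fixed label, $Y_n$ increases with $n$. The second entry of a label is 0 or 1, and it is 0 when $J_n=0$. There are thus at most $2m-1\le k$ labels, and we obtain a $k$-head order.

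### 4.2 Estimating the Discrepancy

**Theorem 4.** *In any dimension, if $\sum_nv_n=0$ and $\frac1N\sum_n\|v_n\|^2\le\sigma^2$, then Algorithm 1 satisfies*

$$\mathbb E[H(\pi)^2]^{1/2}\le4\sigma\Big(\frac N{k^{3/2}}+\sqrt N\Big)\le\frac{8\sigma N}{\bar k^{3/2}}.$$

*Proof.* For $u\in[0,1]$, let $A(u)=\sum_nv_n\mathbf 1[Y_n<u]$ and $\bar A(u)=\mathbb E[A(u)\mid\omega]$. Almost surely the keys are distinct, so $H(\pi)=\sup_u\|A(u)\|$.

Given $\omega$, the keys are independent. Let $\varepsilon_n$ be independent random signs. Symmetrization, followed by Doob's inequality along the sorted keys, gives

$$\mathbb E\sup_u\|A(u)-\bar A(u)\|^2\le4\,\mathbb E\sup_u\Big\|\sum_n\varepsilon_nv_n\mathbf 1[Y_n<u]\Big\|^2\le16N\sigma^2.\tag{1}$$

To bound $\bar A$, put $V(x)=v_{\lceil Nx\rceil}$ on $(0,1]$ and $\hat V(\xi)=\int_0^1V(x)e^{2\pi i\xi x}dx$. We have

$$\bar A(u)=N\int_0^1V(x)\Phi_u(\omega x)\,dx,\qquad\Phi_u(s):=\frac1m\sum_{j=0}^{m-1}\mathbf 1\big[\{s+j/m\}<u\big].$$

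The $l$-th Fourier coefficient of the indicator of $[0,u)$ has modulus at most $1/(\pi|l|)$ for $l\ne0$. Averaging over $j$ removes the frequencies that are not multiples of $m$. The frequency 0 contributes nothing, because $\int V=0$. The Fourier series converges in $L^2$ and $V$ is real, so

$$\sup_u\|\bar A(u)\|\le N\sum_{r\ge1}\frac2{\pi rm}\|\hat V(rm\omega)\|.$$

By Plancherel's identity,

$$\mathbb E\|\hat V(rm\omega)\|^2=\frac1{rm}\int_0^{rm}\|\hat V(\xi)\|^2d\xi\le\frac{\sigma^2}{2rm}.$$

Minkowski's inequality and $m\ge k/2$ now yield

$$\Big(\mathbb E\sup_u\|\bar A(u)\|^2\Big)^{1/2}\le\frac{\sqrt2\,N\sigma}{\pi m^{3/2}}\sum_{r\ge1}r^{-3/2}\le\frac{4N\sigma}{k^{3/2}}.$$

Together with (1), this proves the theorem. □

### 4.3 Convergence Analysis

**Theorem 5.** *Assume A1 and A2.*

*(a) Suppose that $F(\theta^0)-\inf F\le\Delta$. Run Algorithm 1 independently at each epoch, with $\gamma=\min\{1/(3L),\ \bar k(\Delta/(L^2\sigma^2E))^{1/3}\}$. Then*

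$$\frac1E\sum_{e=0}^{E-1}\mathbb E\|\nabla F(\theta^e)\|^2\le C\left(\frac{L\Delta}E+\frac1{\bar k}\Big(\frac{L\Delta\sigma}E\Big)^{2/3}\right).$$

*(b) Suppose that each $f_n$ is $\mu$-strongly convex and that $TE\ge(L/\mu)\ln(NE^2)$. Run Algorithm 1 once and keep its order, with $\gamma=\ln(NE^2)/(\mu E)$. Then*

$$\mathbb E\|\theta^E-\theta^\star\|^2\le\frac{\|\theta^0-\theta^\star\|^2}{NE^2}+\frac{64L\sigma^2\ln^2(NE^2)}{\mu^3E^2\bar k^3}.$$

*Proof.* For (a), apply Theorem 4 conditionally on $\theta^e$ and sum Proposition 3(a) over the epochs. The left-hand side is at most $4\Delta/(\gamma E)+576\gamma^2L^2\sigma^2/\bar k^3$, and we substitute $\gamma$. For (b), the condition on $TE$ means that $\lambda\le1/L$, so Proposition 3(b) and Theorem 4 apply. □

**Remark 6.** Part (b) covers a single epoch. For fixed $L,\mu,\sigma$ and initial distance, $N^{1/3}$ heads reach a squared error $O(\ln^2N/N)$ in one pass over an arbitrarily sorted table. Up to logarithms, this is the rate for i.i.d. observations.

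## 5 Sorted Tables: Lower Bounds

We cut the table into $m\le N$ consecutive *blocks*, of sizes $\lfloor N/m\rfloor$ or $\lceil N/m\rceil$. Let $j(n)$ be the block of observation $n$, and let $\rho_j\ge1/(2m)$ be the fraction of the table in block $j$. With $\mathbf e_j$ the standard basis of $\mathbb R^m$, define

$$v_n=(\mathbf e_{j(n)}-\rho)/\sqrt2.\tag{2}$$

These vectors have sum zero and norm at most 1, and they lie in a subspace of dimension $m-1$.

### 5.1 Discrepancy

Cut a stretch of an order into $r$ consecutive *slots*. A pair (slot, block) is *visited* if an observation of the block is taken during the slot.

**Lemma 7.** *A $k$-head order visits at most $k(r+m-1)$ pairs.*

*Proof.* Along one head, both indices are nondecreasing. Their sum increases whenever the pair changes, and it has $r+m-1$ possible values. □

**Theorem 8.** *In each of the following cases, there are $N$ zero-sum vectors in the Euclidean unit ball of $\mathbb R^d$ for which every $k$-head order satisfies the stated bound.*

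*(a) If $d\ge4k$ and $N\ge4k$, then $H(\pi)\ge N/(128k^{3/2})$.*

*(b) If $d\ge k$ and $N\ge(d+1)^2$, then $H(\pi)\ge N/(12(d+1)^3)$.*

*Proof.* We use the vectors (2). If a slot of length $\ell$ misses block $j$, the sum of its vectors has $j$-th coordinate at most $-\ell/(2\sqrt2m)$. This sum is a difference of two partial sums, so its norm is at most $2H(\pi)$.

For (a), take $m=r=4k$ and $\ell=\lfloor N/m\rfloor\ge N/(2m)$. By Lemma 7, fewer than $m^2/2$ pairs are visited, so some slot misses at least $m/2$ blocks. Hence $2H(\pi)\ge\ell/(4\sqrt m)\ge N/(64k^{3/2})$.

For (b), take $m=d+1$, $r=m^2$ and $\ell=\lfloor N/m^2\rfloor\ge N/(2m^2)$. Since $(m-1)(r+m-1)<rm$, some slot misses a block. Hence $2H(\pi)\ge N/(4\sqrt2m^3)$. □

### 5.2 Convergence

A large discrepancy does not by itself imply slow convergence, since errors could cancel within or across epochs. We prevent this with two mirrored copies of each coordinate.

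Let $m=4k\le N$. Put $\varphi(s)=Ls^2/2$ for $s\le0$ and $\varphi(s)=Ls^2/4$ for $s\ge0$. For $0<\mu\le L/2$ and $\theta=(x,y,z)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, define

$$f_n(\theta)=\sum_{j=1}^m\big(\varphi(x_j)+\varphi(y_j)\big)+\frac\mu2z^2+\frac\sigma{\sqrt2}\langle v_n,x-y\rangle,\tag{3}$$

with $v_n$ as in (2). These losses are $\mu$-strongly convex and satisfy A1 and A2. The minimizer of $F$ is $0$. We start from $x=y=0$.

**Lemma 9.** *Let $\lambda\le1/L$ and $\gamma Le\ge1$. For any sequence of $k$-head orders, after $e$ epochs we have*

$$\|(x,y)\|\ge c\,\sigma\min\{\gamma,1/L\}\,k^{-3/2}.$$

*Proof.* Number the steps consecutively across epochs, up to $t^\star=eT$. Let $W=\lfloor1/(\lambda L)\rfloor$, so that $1/(2\lambda L)\le W\le t^\star$.

Fix $j$, and write $p=x_j+y_j$ and $q=x_j-y_j$. Since $\varphi'(s)=\frac{3L}4s-\frac L4|s|$ and the linear terms cancel in $p$,

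$$p_{t+1}\ge\Big(1-\frac{3\lambda L}4\Big)p_t+\frac{\lambda L}4|q_t|,\qquad p_0=0.$$

We have $1-3s/4\ge4^{-s}$ on $[0,1]$, so $p_{t^\star}\ge\frac{\lambda L}{16}\sum_{t=t^\star-W}^{t^\star-1}|q_t|$. As $|x_j|+|y_j|\ge\max\{p,|q|\}$, at time $t^\star$ we get

$$|x_j|+|y_j|\ge\frac{\lambda L}{32}\sum_{t=t^\star-W}^{t^\star}|q_t|.\tag{4}$$

Consider now a slot of $\ell\le W$ steps that misses block $j$. Relabel its $\ell+1$ values of $q$ as $q_0,\dots,q_\ell$, and let $Q=\sum_i|q_i|$. With $\delta=\lambda\sigma/(2m)$, each step gives $q_{i+1}-q_i\ge\delta-\lambda L|q_i|$. Therefore, for $0\le i<\ell/2$,

$$|q_i|+|q_{\ell-i}|\ge\delta(\ell-2i)-\lambda LQ.$$

Summing over $i$ and using $\lambda L\ell\le1$ gives $Q\ge\delta\ell^2/4-Q$, that is,

$$Q\ge\delta\ell^2/8.\tag{5}$$

It remains to find many such slots. Let $w=\min\{W,T\}$. We cut the last $r\ell\le w$ steps of an epoch into $r$ slots of $\ell$ steps, as follows.

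- If $w\ge m$, take $r=m$ and $\ell=\lfloor w/m\rfloor$. By Lemma 7, at most half of the pairs are visited.
- If $w<m$, take $r=w$ and $\ell=1$. Each slot visits at most $b\le m/4$ blocks.

In both cases at least $rm/2$ pairs are unvisited, and $r\ell^2\ge w^2/(4m)$.

We do this in each of the last $\lfloor W/w\rfloor\ge W/(2w)$ epochs. All these slots lie within the last $W$ steps, and each time index belongs to at most two of them. Summing (4) over $j$ and using (5),

$$\|x\|_1+\|y\|_1\ge\frac{\lambda L}{64}\cdot\frac W{2w}\cdot\frac{rm}2\cdot\frac{\delta\ell^2}8\ge c\,\frac{\sigma\lambda w}m.$$

Finally, $\lambda w\ge\frac12\min\{\gamma,1/L\}$, and the Euclidean norm of $(x,y)$ is at least its $\ell_1$ norm divided by $\sqrt{2m}$. □

**Theorem 10.** *Let $N\ge4k$ and $d=8k+1$. In each case below, there are a table satisfying A1 and A2 and a starting point such that the bound holds for every constant $\lambda\le1/L$, every $b\le k$ dividing $N$, and every sequence of $k$-head orders.*

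*(a) If $L\Delta/E\le\sigma^2/k^3\le L\Delta E^2$, we can have $F(\theta^0)-\inf F=\Delta$ and*

$$\|\nabla F(\theta^e)\|^2\ge\frac ck\Big(\frac{L\Delta\sigma}E\Big)^{2/3}\qquad\text{for all }E/2\le e\le E.$$

*(b) If $0<\mu\le L/2$, we can have $\mu$-strongly convex losses, $\|\theta^0-\theta^\star\|=D$ and*

$$\|\theta^E-\theta^\star\|^2\ge c\min\Big\{D^2,\ \frac{\sigma^2}{(L+\mu E)^2k^3}\Big\}.$$

*Proof.* We use the table (3). If $\mu\gamma E\le1/2$, Bernoulli's inequality shows that $z$ stays above half of its initial value $z^0>0$ during $E$ epochs.

For (b), take $z^0=D$. If $\mu\gamma E\le1/2$, we are done. Otherwise $\gamma LE\ge1$ and $\min\{\gamma,1/L\}\ge1/(L+2\mu E)$, and Lemma 9 applies.

For (a), let $B=(L\Delta\sigma/E)^{2/3}/k$ and $\gamma_0=\Delta/(BE)$. Then $\gamma_0^2L^2\sigma^2/k^3=B$, and the hypothesis is equivalent to $1/E\le\gamma_0L\le1$. Take $\mu=1/(4\gamma_0E)\le L/4$ and $z^0=\sqrt{2\Delta/\mu}$.

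If $\gamma\le2\gamma_0$, then $\|\nabla F(\theta^e)\|^2\ge\mu^2(z^0)^2/4=B/8$. If $\gamma>2\gamma_0$, then $\gamma Le\ge1$ for $e\ge E/2$. Since $\|\nabla F\|\ge\frac L2\|(x,y)\|$, Lemma 9 gives $\|\nabla F(\theta^e)\|^2\ge cL^2\gamma_0^2\sigma^2/k^3=cB$. □

**Remark 11.** The hypothesis of (a) holds for all large $E$. When it holds, with $E\ge2$ and $k\le N^{1/3}$, Theorems 5(a) and 10(a) match up to an absolute constant. The number of epochs needed for a small target accuracy then decreases as $k^{-3/2}$, which is faster than linearly in the number of workers. Matching random reshuffling requires $k=\Omega(N^{1/3})$, even for orders that depend on the data.

## 6 More Heads than Dimensions

Theorem 8 needs $d\ge k$. We now show that slightly more than $d$ heads remove all dependence on $N$. In this section $\|\cdot\|$ is an arbitrary norm.

**Theorem 12.** *Let $v_1,\dots,v_N\in\mathbb R^d$ have norm at most 1 and sum zero. There is a $k$-head order with $k\le Cd\ln(2d)$ and $H(\pi)\le Cd\ln(2d)$.*

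We first read the table along parallel tracks that usually show a faithful sample of it. We then use an expander to cancel the remaining errors exactly, allowing fractions of observations. Finally we round.

Zero vectors can be taken first by one extra head, and we can work in the span of the others. So we assume that the $v_n$ are nonzero and span $\mathbb R^d$.

### 6.1 Parallel Tracks

Following Lewis [15], choose an inner product, with norm $|\cdot|$, such that the unit vectors $\hat v_n=v_n/|v_n|$ satisfy

$$\sum_n\langle y,v_n\rangle\hat v_n=y\quad\text{for all }y.\tag{6}$$

To obtain it, minimize $\sum_n\|Av_n\|_2$ over matrices with $\det A=1$, and rescale. The first-order condition is (6). Taking traces gives $\sum_n|v_n|=d$.

The zonotope $Z=\sum_n[0,v_n]$ is symmetric about 0, with support function

$$g(y)=\sum_n\langle y,v_n\rangle_+=\frac12\sum_n|\langle y,v_n\rangle|.$$

By (6), $|y|\le2g(y)$.

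For an integer $K$, cut $[0,K)$ into consecutive half-open intervals $I_1,\dots,I_N$ of lengths $K|v_n|/d$. Put $u(x)=(d/K)\hat v_n$ on $I_n$, so that $\int_{I_n}u=v_n$. Given offsets $o_0,\dots,o_{K-1}\in[0,1)$, *track* $i$ is at position $i+\{o_i+t\}$ at time $t\in[0,1)$. Define

$$u_i(t)=u(i+\{o_i+t\}),\qquad g_t(y)=\sum_i\langle y,u_i(t)\rangle_+,\qquad\mathrm{err}(t)=\sup_{g(y)=1}|g_t(y)-1|.$$

**Lemma 13.** *For $0<\eta<1$, there are $K\le C\eta^{-2}d\ln(2d/\eta)$ and offsets such that $\int_0^1\mathrm{err}(t)\,dt\le\eta$.*

*Proof.* Draw the offsets independently and uniformly, and fix $t$. The position of track $i$ is uniform in $[i,i+1)$, so $\mathbb Eg_t=g$. Let $\xi=\sum_i\varepsilon_iu_i(t)$, with independent random signs. Symmetrization and Lemma 18 give

$$\mathbb E\,\mathrm{err}(t)\le4\,\mathbb E\sup_{g(y)=1}|\langle y,\xi\rangle|.$$

Let $\delta=\eta/16$ and $g(y)=1$. By (6), $\langle y,\xi\rangle=\sum_n\langle y,v_n\rangle\langle\hat v_n,\xi\rangle$. The terms with $|\langle\hat v_n,\xi\rangle|\le\delta$ contribute at most $2\delta$ in total. Each other term is at most $2d|v_n|$ in absolute value, because $|y|\le2$ and $|\xi|\le d$. Hence

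$$\mathbb E\sup_{g(y)=1}|\langle y,\xi\rangle|\le2\delta+2d^2\max_n\Pr\big[|\langle\hat v_n,\xi\rangle|>\delta\big].$$

The variable $\langle\hat v_n,\xi\rangle$ is a sum of independent centered terms bounded by $d/K$. By (6), its variance is $\frac dK\sum_{n'}|v_{n'}|\langle\hat v_n,\hat v_{n'}\rangle^2=d/K$. Bernstein's inequality bounds the probability by $2\exp(-\delta^2K/(3d))$.

For $K=\lceil3\delta^{-2}d\ln(2d^2/\delta)\rceil$, this is at most $\delta/d^2$. Thus $\mathbb E\,\mathrm{err}(t)\le16\delta=\eta$. Integrating over $t$ shows that some choice of offsets works. □

### 6.2 A Fractional Order

Let $c_0,q_0$ be the constants of Theorem 17. Apply Lemma 13 with $\eta=c_0/(96q_0)$, so that $K\le Cd\ln(2d)$. Let $S=4q_0+2$.

A *weight* is a measurable function $a(i,t)\in[0,1]$ of a track and a time. Its *sum* is $\sum_i\int_0^1a(i,t)u_i(t)\,dt$.

**Lemma 14.** *There are weights $a_1,\dots,a_S$ with $\sum_sa_s=1$, and a continuous path $(\tau_1,\dots,\tau_S)$ from $(0,\dots,0)$ to $(1,\dots,1)$ that increases one coordinate at a time, such that along the whole path*

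$$\Big\|\sum_s\Gamma_s(\tau_s)\Big\|\le1,\qquad\text{where }\Gamma_s(\tau)=\sum_i\int_0^\tau a_s(i,t)u_i(t)\,dt.$$

*Proof.* Let $M\ge4K\max_x\|u(x)\|$ be one of the sizes in Theorem 17.

**Bundles** Call $t$ *good* if $\mathrm{err}(t)\le2\eta$, and *bad* otherwise. The good times have measure at least $1/2$. Cut them into consecutive pieces $G_1<\dots<G_M$ of equal measure. Cut the bad times into consecutive pieces $B_1<\dots<B_M$ with equal integrals of $\mathrm{err}$; these are all empty if there is no bad time. The *bundle* $A_j=G_j\cup B_j$ has measure at most $2/M$, and $\int_{A_j}\mathrm{err}\le3\eta/M$.

The functions $u_i$ are piecewise constant. The sums of weights supported on $A_j$ therefore form a zonotope, with support function

$$\int_{A_j}g_t(y)\,dt\ge\frac{1-2\eta}{2M}g(y)\ge\frac{g(y)}{4M}.$$

Consequently,

$$\text{every vector of }Z/(4M)\text{ is the sum of a weight supported on }A_j.\tag{7}$$

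Let $h_j$ be the sum of the weight $\mathbf 1_{A_j}$. Then $\sum_jh_j=0$. Since $g$ is even,

$$\langle y,h_j\rangle=\int_{A_j}\big(g_t(y)-g_t(-y)\big)dt\le\frac{6\eta}Mg(y).\tag{8}$$

**Routing the errors** Take the maps $\psi_1,\dots,\psi_{q_0}$ of Theorem 17. Draw an arc $j\to\psi_l(j)$ whenever $\psi_l(j)$ is defined and differs from $j$. Each vertex meets at most $2q_0$ arcs, and at least $c_0|U|$ arcs leave any set $U$ with $|U|\le M/2$.

Let $\alpha_1,\dots,\alpha_M$ be real numbers with median $\alpha^*$ and mean $\bar\alpha$. Integrating the expansion inequality over the level sets on each side of the median gives

$$\sum_j|\alpha_j-\bar\alpha|\le2\sum_j|\alpha_j-\alpha^*|\le\frac2{c_0}\sum_{j\to j'}|\alpha_j-\alpha_{j'}|.$$

Given vectors $y_1,\dots,y_M$ with mean $\bar y$, apply this to $\alpha_j=\langle y_j,v_n\rangle$ and sum over $n$. With (8), we obtain

$$\sum_j\langle y_j,h_j\rangle=\sum_j\langle y_j-\bar y,h_j\rangle\le\frac{6\eta}M\sum_jg(y_j-\bar y)\le\frac1{8q_0M}\sum_{j\to j'}g(y_j-y_{j'}).$$

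The right-hand side is the support function of the set of divergences of flows with values in $Z/(8q_0M)$. This set is compact and convex, so it contains $(h_j)_j$. We can thus give each arc a vector $\zeta\in Z/(8q_0M)$ such that

$$h_j=\sum_{\text{arcs leaving }j}\zeta-\sum_{\text{arcs entering }j}\zeta.\tag{9}$$

**Packets** For an arc $j\to j'$ carrying $\zeta$, property (7) and the symmetry of $Z$ provide two weights bounded by $1/(2q_0)$. The first is supported on $A_j$ and has sum $\zeta$. The second is supported on $A_{j'}$ and has sum $-\zeta$. Together they form a *packet* of sum zero.

Subtract from $\mathbf 1_{A_j}$ all the weights placed on $A_j$. The remainder is nonnegative, and its sum is zero by (9). It is also a packet. List the packets of $\psi_1$ by increasing $j$, then those of $\psi_2$, and so on, and finally the remainders by increasing $j$.

Split each packet into *portions* according to their *type*. For an arc, the type records the map $\psi_l$, the end of the arc, and whether the times are good or bad. For a remainder, it records only good or bad. There are $S$ types. Since the maps $\psi_l$ are strictly increasing, the portions of one type occupy successive sets of times along the list. Let $a_s$ be the total weight of type $s$.

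Now go through the list. For each nonzero portion in turn, raise the corresponding $\tau_s$ to the end of its time set. At the end, raise all coordinates to 1, one at a time.

Completed packets contribute zero to $\sum_s\Gamma_s(\tau_s)$. The current packet is supported on times of measure at most $4/M$, so it contributes a vector of norm at most $(4K/M)\max\|u\|\le1$. □

### 6.3 Rounding

*Proof of Theorem 12.* The points $i$ and $i+o_i$ cut $[0,K)$ into at most $2K$ *runs*. Within a run, the order of time is the order of the table. Call $n$ *regular* if $I_n$ lies in one run. At most $2K$ observations are not regular.

A regular observation is read by one track, during one time interval $[t_n^-,t_n^+)$. Let $w_{n,s}$ be the average of $a_s$ on this track and interval, so that $\sum_sw_{n,s}=1$. The contribution of $n$ to $\Gamma_s(\tau)$ is zero for $\tau\le t_n^-$, and is $w_{n,s}v_n$ for $\tau\ge t_n^+$. Any observation, regular or not, always contributes a vector of norm at most 1.

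Apply Lemma 19 to the regular observations sorted by $t_n^+$. It assigns them types $s(n)$. Let $R_s(\tau)$ be the sum of the regular $v_n$ with $s(n)=s$ and $t_n^+\le\tau$. At most $K$ regular observations satisfy $t_n^-<\tau<t_n^+$, so

$$\|R_s(\tau)-\Gamma_s(\tau)\|\le Sd+3K.$$

We can now define the order. One head first takes the irregular observations. We then follow the path of Lemma 14, and take a regular observation $n$ when $\tau_{s(n)}$ reaches $t_n^+$. At most $K$ observations become due simultaneously, and we take them in table order.

Observations with the same type and the same run are taken in increasing order, so $2KS+1$ heads suffice. Every partial sum has norm at most $3K+1+S(Sd+3K)$. Both quantities are $O(d\ln 2d)$. □

### 6.4 Consequences

A few more heads recover the optimal order of magnitude of the unrestricted Steinitz lemma. We use the halving argument of Chobanyan; see also [19].

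**Corollary 15.** *Under the hypotheses of Theorem 12, some order with $O(d\ln^2(2d))$ heads has discrepancy at most $6d$. For the Euclidean norm, using [13], some order with $O(d^{3/2}\ln^2(2d))$ heads has discrepancy $O(\sqrt d)$.*

*Proof.* Every finite sequence in the unit ball can be signed so that all its signed partial sums have norm at most $\beta$. Here $\beta=2d$ for any norm [18], and $\beta=C\sqrt d$ for the Euclidean norm [13].

Sign the vectors along a $k$-head order of discrepancy $H$. Take the positive ones first and then the negative ones, keeping their relative order. This gives a $2k$-head order. Each class has partial sums of norm at most $(H+\beta)/2$, and the positive class has a total of norm at most $\beta/2$. The new discrepancy is therefore at most $H/2+\beta$.

Start from Theorem 12, and repeat this $j$ times, where $j\ge0$ is minimal with $2^j\ge H/\beta$. The discrepancy becomes at most $3\beta$, and the number of heads is multiplied by at most $\max\{1,2H/\beta\}$. □

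**Corollary 16.** *Assume A1, $F(\theta^0)-\inf F\le\Delta$, and $\|\nabla f_n(\theta)-\nabla F(\theta)\|_2\le G$ for all $n,\theta$. If $k\ge Cd\ln(2d)$, there are $k$-head orders, depending on the gradients at the start of each epoch, and a constant learning rate such that*

$$\frac1E\sum_{e=0}^{E-1}\|\nabla F(\theta^e)\|_2^2\le C\left(\frac{L\Delta}E+\Big(\frac{L\Delta G\,d\ln(2d)}{NE}\Big)^{2/3}\right).$$

*Proof.* Theorem 12 gives discrepancy at most $H=CGd\ln(2d)$ in every epoch. Sum Proposition 3(a), with $\gamma=\min\{1/(3L),(\Delta N^2/(L^2H^2E))^{1/3}\}$. □

This is the dependence on $N$ and $E$ achieved by GraB, obtained here with a number of one-way heads that does not grow with the table.

**Strengths and Limitations** Algorithm 1 needs no knowledge of the data. Theorem 12, in contrast, is an existence result: its order depends on all the vectors, and we make no claim about the cost of computing it. The lower bounds of Theorem 10 concern end-of-epoch iterates of SGD with a constant learning rate, and do not constrain full-gradient or variance-reduced methods. We count epochs rather than wall-clock time, and we do not treat local steps between synchronizations.

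## 7 Conclusion

The $k$ scans that PR-SGD makes of a sequential table can be used to reorder it. In high dimension, they reduce the worst-case discrepancy by a factor of order $k^{3/2}$, until the level of a random permutation is reached at $k=N^{1/3}$. In dimension $d$, data-dependent orders with $O(d\log 2d)$ heads make the discrepancy independent of $N$, while $d$ heads cannot always do so. Two questions remain open: whether $O(d)$ heads suffice, and whether such orders can be computed while the table is being read.

## A Mathematical Tools

### Results Used Without Proof

**Theorem 17** (Monotone expanders [17])**.** *There are constants $c_0\in(0,1]$ and $q_0\in\mathbb N$ with the following property. For infinitely many $M$, there are strictly increasing partial maps $\psi_1,\dots,\psi_{q_0}$ from $\{1,\dots,M\}$ to itself such that $|\bigcup_l\psi_l(U)|\ge(1+c_0)|U|$ whenever $|U|\le M/2$.*

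**Lemma 18** (Contraction, [20, Theorem 4.12])**.** *If $\mathcal X\subset\mathbb R^K$ is bounded, $\phi$ is 1-Lipschitz with $\phi(0)=0$, and the $\varepsilon_i$ are independent random signs, then*

$$\mathbb E\sup_{x\in\mathcal X}\Big|\sum_i\varepsilon_i\phi(x_i)\Big|\le2\,\mathbb E\sup_{x\in\mathcal X}\Big|\sum_i\varepsilon_ix_i\Big|.$$

### Auxiliary Proofs

The next lemma follows the method of [18].

**Lemma 19.** *Let $v_1,v_2,\dots$ be a finite sequence in a unit ball of $\mathbb R^d$, and let each $w_n$ be a probability vector on $\{1,\dots,S\}$. There are indices $s(n)$ such that, for all $s$ and $l$,*

$$\Big\|\sum_{n\le l}\big(\mathbf 1[s(n)=s]-w_{n,s}\big)v_n\Big\|\le Sd.$$

*Proof.* At stage $l$, we maintain probability vectors $z_1,\dots,z_l$ such that $\sum_{n\le l}(z_{n,s}-w_{n,s})v_n=0$ for each $s$. At most $Sd$ of them are non-integral, and the integral ones are never modified again.

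To pass to the next stage, append $z_{l+1}=w_{l+1}$. Each non-integral $z_n$ has two positive coordinates, and mass can be moved between them in either direction. If more than $Sd$ vectors are non-integral, some nonzero combination of these moves preserves the $Sd$ equations. Follow it until a coordinate vanishes, and repeat. The number of positive coordinates decreases each time, so this process stops.

After the last stage, round the remaining vectors arbitrarily. Among the first $l$ vectors, at most $Sd$ have changed since stage $l$, each by at most 1 in coordinate $s$. □

*Proof of Proposition 3.* (a) Consider an epoch starting at $\theta_0$. Let $g=\nabla F(\theta_0)$ and $R=\max_t\|\theta_t-\theta_0\|$. Replacing each gradient by its value at $\theta_0$ and using A1 gives $R\le\gamma(\|g\|+H/N)+\gamma LR$. Hence $R\le\frac32\gamma(\|g\|+H/N)$.

We also have $\theta_T=\theta_0-\gamma(g+\xi)$ with $\|\xi\|\le LR$. Smoothness and $\gamma L\le1$ give

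$$F(\theta_T)\le F(\theta_0)-\frac\gamma2\|g\|^2+\frac\gamma2\|\xi\|^2.$$

It remains to substitute $\|\xi\|^2\le\frac12\|g\|^2+\frac92\gamma^2L^2H^2/N^2$.

(b) As in [3], we compare $\theta_t$ with $z_t=\theta^\star-\lambda\sum_{s\le t}\nabla F_s(\theta^\star)$. These points satisfy $z_0=z_T=\theta^\star$ and $\|z_t-\theta^\star\|\le\gamma H/N$.

Write $\theta=\theta_{t-1}$, $z=z_{t-1}$ and $\xi=\nabla F_t(\theta)-\nabla F_t(\theta^\star)$, so that $\theta_t-z_t=\theta-z-\lambda\xi$. Let $\mathcal D(x,y)=F_t(x)-F_t(y)-\langle\nabla F_t(y),x-y\rangle$. Then

$$\langle\xi,\theta-z\rangle=\mathcal D(z,\theta)+\mathcal D(\theta,\theta^\star)-\mathcal D(z,\theta^\star).$$

Strong convexity and smoothness give

$$\mathcal D(z,\theta)\ge\frac\mu2\|\theta-z\|^2,\qquad\mathcal D(\theta,\theta^\star)\ge\frac{\|\xi\|^2}{2L},\qquad\mathcal D(z,\theta^\star)\le\frac L2\|z-\theta^\star\|^2.$$

Since $\lambda\le1/L$, we deduce

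$$\|\theta_t-z_t\|^2\le(1-\lambda\mu)\|\theta_{t-1}-z_{t-1}\|^2+\lambda L\gamma^2H^2/N^2.$$

Iterating over the $TE$ steps proves the claim. □
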